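# When the ridge undoes the Kaplan–Meier weights: the exact risk of causal survival embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal survival embedding of García-Meixide and Matabuena (2023) estimates a counterfactual survival distribution through a kernel ridge regression whose loss carries Kaplan–Meier weights. Removing confounding calls for a small ridge parameter. We ask how much of the censoring correction survives this undersmoothing. We find a bias, of the order of the effective dimension divided by $n$, that always points toward shorter survival. For Sobolev kernels we prove matching upper and lower bounds on the worst-case risk. Suppose there are $d\ge3$ covariates, the conditional embedding has smoothness $s>d/2$, and the density ratio has smoothness $r$. Then the best ridge parameter gives exactly the rate $n^{-\min\{1/2,\,(r+s)/(r+s+d)\}}$, however light the censoring. The minimax rate is $n^{-1/2}$, and it is attained by moving the weights from the loss to the response. When $r=0$, censoring doubles the smoothness that the estimator needs for the parametric rate.

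## 1 Introduction

An observational study with a survival endpoint is distorted twice. The arms differ in their covariates, and long survival times are censored more often than short ones. The first distortion is addressed by the counterfactual distribution of Chernozhukov et al. (2013), which combines the conditional survival law of the controls with the covariate law of the treated. The second is usually addressed by inverse probability of censoring weights.

García-Meixide and Matabuena (2023), henceforth GM, perform both corrections in one step. They insert Kaplan–Meier weights in the loss that defines the counterfactual mean embedding of Muandet et al. (2021). For a ridge parameter $\varepsilon$, they bound the stochastic error by $O_p(n^{-1/2}\varepsilon^{-1})$. The rate that follows is never faster than $n^{-1/4}$, although their simulations suggest $n^{-1/2}$.

Without censoring, the standard route to $n^{-1/2}$ is to undersmooth, typically with $\varepsilon\asymp1/n$. With censoring there is an obstacle. GM's estimator is a linear combination of the embedded uncensored times, with coefficients
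$$\hat a=(K+n\varepsilon\hat D)^{-1}v .$$
Here $K$ and $v$ are built from covariates, and the diagonal matrix $\hat D$ holds the estimated probabilities of remaining uncensored. The Kaplan–Meier estimate enters only through the product $\varepsilon\hat D$, so it disappears at $\varepsilon=0$. This leads to our question.

> Can one ridge parameter be small enough to remove the confounding and large enough to keep the censoring correction? If not, what is the exact price?

### 1.1 Our results and contributions

- We expand the stochastic error for general bounded kernels (Theorem 1). It consists of an asymptotically Gaussian term and an explicit bias toward shorter survival. In GM's range $\sqrt n\,\varepsilon\to\infty$, the expansion removes the factor $\varepsilon^{-1}$ from their bound.
- Our main result gives the exact order of the worst-case risk for Sobolev kernels (Theorem 2). The lower bound extends to arbitrarily small $\varepsilon$, where perturbation expansions are unavailable. The estimator can be tuned to the rate $n^{-1/2}$ if and only if $r+s\ge d$.
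- The loss of rate comes from where the weights are placed. Weighting the response restores the rate $n^{-1/2}$ for every $s>d/2$ (Theorem 3).
- The bias is present even in a randomized trial of a placebo against itself. There it can produce an apparent survival benefit of larger order than the sampling error (Section 6).

### 1.2 Other related work

For uncensored outcomes, root-$n$ theory for averages of undersmoothed kernel ridge fits is developed by Hirshberg et al. (2019), Kallus (2020) and Tuo and Zou (2024). It uses the fact that the coefficients depend on the covariates alone, which fails for a censoring-weighted loss. Luedtke and Chung (2024) study one-step estimators of counterfactual embeddings.

Blanche et al. (2023) and Overgaard (2024) compare weighting the loss with weighting the response in regressions of fixed dimension. Both methods are then root-$n$ consistent, and neither always has the smaller variance. In our setting they differ by a power of $n$.

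Biases of order dimension over sample size are familiar from ratio estimators and from two-step estimation (Newey and Robins, 2018; Cattaneo et al., 2019). The bias in Theorem 1 belongs to this family. It is also known that importance weights act as observation-specific penalties and lose their effect at interpolation (Byrd and Lipton, 2019; Gogolashvili et al., 2023). Celentano and Wainwright (2023) exhibit a failure of debiased ridge regression with a propensity-weighted loss in a high-dimensional linear model. We have not found an earlier determination of the best rate that a censoring-weighted ridge functional can attain.

Our proofs borrow three devices: leave-one-out identities as in Mourtada and Rosasco (2022), well-sampled cubes in the spirit of Krieg and Sonnleitner (2024), and bump interpolants as in Rakhlin and Zhai (2019).

### 1.3 Organisation of the paper

Sections 2 to 4 introduce the data, the target and the estimator. Section 5 states and proves the theorems. Section 6 applies them to a placebo trial, and Section 7 discusses their limits. Auxiliary lemmas are proved in the Appendix.

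## 2 Preliminaries

A control has survival time $T$, censoring time $C$ and covariates $X\sim F_0$. We observe $n$ independent copies of $(T^*,\Delta,X)$, where $T^*=T\wedge C$ and $\Delta=1\{T\le C\}$. The treated arm supplies an independent i.i.d. sample $X^1_1,\dots,X^1_m$ from $F_1$.

Like GM, we impose the conditions of Stute (1993): $T\perp C$ and $\Delta\perp X\mid T$. We strengthen their positivity condition to the form it takes for times restricted to a horizon $\tau$. Namely, $G(t)=P(C\ge t)$ is continuous on $[0,\tau]$, and
$$T\le\tau,\qquad P(T=\tau)>0,\qquad G(\tau)\ge\gamma>0 .$$
The weight $W=\Delta/G(T)$ then satisfies
$$\Delta\le W\le1/\gamma,\qquad E[W\mid T,X]=1,\qquad E[W^2\mid T,X]=1/G(T).$$

Let $\hat G$ be the left-continuous Kaplan–Meier estimator of $G$. Put
$$\hat W_i=\frac{\Delta_i}{\hat G(T_i^*)},\qquad I=\{i:\Delta_i=1\},\qquad \delta_n=\max_{i\in I}\Big|\frac{G(T_i)}{\hat G(T_i)}-1\Big| .$$

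We use two published facts. First, the inequality of Bitouzé et al. (1999) gives, for an absolute constant $c$,
$$P\big(\sqrt n\,P(T=\tau)\sup\nolimits_{t\le\tau}|\hat G(t)-G(t)|>x\big)\le2.5\,e^{-2x^2+cx}.$$
Since $\hat G(T_i)\ge1/n$ for $i\in I$, it follows that
$$E\delta_n^4\lesssim n^{-2}.\tag{1}$$

Second, let $y(t)=P(T^*\ge t)$ and $M_i(t)=1\{T_i^*\le t,\Delta_i=0\}+\log G(t\wedge T_i^*)$. Uniformly on $[0,\tau]$,
$$\frac{G(t)}{\hat G(t)}-1=\frac1n\sum_{i=1}^n\int_0^t\frac{dM_i}{y}+o_p(n^{-1/2}),\tag{2}$$
and $\sqrt n$ times this process converges weakly to a continuous Gaussian process (Andersen et al., 1993, Section IV.3).

## 3 Population elements

Let $k$ and $l$ be kernels on covariates and times, with reproducing kernel Hilbert spaces $\mathcal G$ and $\mathcal H$. Write $k_x=k(\cdot,x)$ and $Y=l(\cdot,T)$. The space $\mathcal F=\mathcal G\otimes\mathcal H$ consists of $\mathcal H$-valued functions, and operators on $\mathcal G$ act on its first factor. For $f\in\mathcal G$ and $F\in\mathcal F$, we write $\langle f,F\rangle\in\mathcal H$ for the partial inner product, so that $\langle k_x,F\rangle=F(x)$.

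The conditional embedding and the counterfactual embedding are
$$\theta(x)=E[Y\mid X=x],\qquad \mu=\mu_{T\langle0|1\rangle}=\int\theta\,dF_1 .$$
Let $g=dF_1/dF_0$, $\mu_1=\int k_x\,dF_1(x)$, $\mathcal C=E[k_X\otimes k_X]$ and $A=\mathcal C+\varepsilon$.

For a scalar or $\mathcal H$-valued $f\in L_2(F_0)$, the function $f_\varepsilon=A^{-1}E[k_X\otimes f(X)]$ attains the minimum
$$\mathcal K_\varepsilon(f)^2=\min_F\big\{\|f-F\|^2_{L_2(F_0)}+\varepsilon\|F\|^2\big\}=\langle f,f-f_\varepsilon\rangle_{L_2(F_0)} .$$
In particular $g_\varepsilon=A^{-1}\mu_1$ and $\langle g_\varepsilon,Ag_\varepsilon\rangle\le\|g\|_{L_2}^2$.

GM's regularized target is $\mu_\varepsilon=\int\theta_\varepsilon\,dF_1$. The map $f\mapsto f-f_\varepsilon$ is a positive self-adjoint operator on $L_2(F_0)$, so Cauchy–Schwarz gives
$$\|\mu-\mu_\varepsilon\|=\Big\|\int g\,(\theta-\theta_\varepsilon)\,dF_0\Big\|\le\mathcal K_\varepsilon(g)\,\mathcal K_\varepsilon(\theta).\tag{3}$$

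**Definition 1.** The *leverage function* is
$$N_\varepsilon(x)=\langle k_x,A^{-1}k_x\rangle=\sup_{f\ne0}\frac{f(x)^2}{\langle f,Af\rangle}.$$
Its mean under $F_0$ is the effective dimension $\operatorname{tr}(\mathcal CA^{-1})$. The *censoring bias* is
$$B_n=\frac1n\int N_\varepsilon(x)\operatorname{Cov}\Big(\frac1{G(T)},\,l(\cdot,T)\,\Big|\,X=x\Big)\,dF_1(x).$$

The function $1/G$ is nondecreasing. Chebyshev's association inequality therefore gives $\langle B_n,f\rangle\ge0$ for every nondecreasing $f\in\mathcal H$. Without censoring, $B_n=0$.

## 4 Empirical estimates of causal survival embeddings

Let $\hat\theta$ minimize $n^{-1}\sum_i\hat W_i\|Y_i-F(X_i)\|^2+\varepsilon\|F\|^2_{\mathcal F}$, and let $\hat\mu_1=m^{-1}\sum_jk_{X^1_j}$. GM's estimator is
$$\hat\mu=\langle\hat\mu_1,\hat\theta\rangle=\sum_{i\in I}\hat a_iY_i,\qquad\hat a=(K+n\varepsilon\hat D)^{-1}v .$$
Here $K=(k(X_i,X_j))$, $\hat D=\operatorname{diag}(\hat G(T_i))$ and $v=(\hat\mu_1(X_i))$ are indexed by $I$. Write $\hat e_i=Y_i-\hat\theta(X_i)$, $i\in I$, for the residuals. For a vector with scalar or $\mathcal H$-valued entries, $|\cdot|$ denotes the $\ell_2$ norm.

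A tilde marks the same objects computed with the true weights $W_i$. Thus
$$\tilde A=\frac1n\sum_iW_i\,k_{X_i}\otimes k_{X_i}+\varepsilon,\qquad\tilde g=\tilde A^{-1}\hat\mu_1,\qquad\tilde a_i=\frac1nW_i\,\tilde g(X_i).$$
Let $\tilde A_-$ be $\tilde A$ without the term $i=1$, and set
$$\kappa=\tfrac1n\langle k_{X_1},\tilde A_-^{-1}k_{X_1}\rangle,\qquad\chi=\langle k_{X_1},\tilde A_-^{-1}\hat\mu_1\rangle .$$
Finally, define the centred averages
$$U=\frac1n\sum_iW_i\,k_{X_i}\otimes\{Y_i-\theta_\varepsilon(X_i)\}-\varepsilon\theta_\varepsilon,\qquad V=\hat\mu_1-\frac1n\sum_iW_i\,g_\varepsilon(X_i)k_{X_i}-\varepsilon g_\varepsilon .$$

**Lemma 1.** The following hold for every $\varepsilon>0$.

(a) $\|\hat\mu-\tilde\mu\|\le\delta_n|\tilde a||\hat e|$, $\ |\hat e-\tilde e|\le(1+1/\gamma)\delta_n|\hat e|$, and $|\hat e|^2\le n(1+\delta_n)/\gamma$.

(b) $\tilde\theta-\theta_\varepsilon=\tilde A^{-1}U$, $\ \tilde g-g_\varepsilon=\tilde A^{-1}V$, and
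$$\tilde\mu-\mu_\varepsilon=\langle\hat\mu_1-\mu_1,\theta_\varepsilon\rangle+\langle g_\varepsilon,U\rangle+\langle V,\tilde A^{-1}U\rangle.\tag{4}$$

(c) $\tilde g(X_1)=\chi/(1+W_1\kappa)$, and
$$E\tilde\mu=E\Big[\chi\,\frac{G(T_1)}{G(T_1)+\kappa}\,Y_1\Big].\tag{5}$$

*Proof.* See Appendix. ∎

Identity (5) describes the mechanism. The analyst supplies the weight $1/G$, but the fit applies $1/(G+\kappa)$. Lowering $\varepsilon$ raises $\kappa$ and so weakens the censoring correction.

## 5 Asymptotics of causal survival embeddings

### 5.1 Assumptions

The conditions of Section 2 and Assumptions 1 to 3 below are in force throughout. The ridge parameter is deterministic.

1. The kernels are measurable and bounded by 1, the spaces $\mathcal G$ and $\mathcal H$ are separable, and $\mathcal G$ is dense in $L_2(F_0)$.
2. $F_1\ll F_0$ and $g\in L_2(F_0)$.
3. The ratio $n/m$ is bounded.

Theorem 1 needs one further condition.

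4. $\operatorname{ess\,sup}_{F_0}\|\theta_\varepsilon(x)-\theta(x)\|\to0$ as $\varepsilon\to0$.

It holds whenever $\theta\in\mathcal F$, because $\theta_\varepsilon$ then converges in $\mathcal F$ to the version of $\theta$ with least norm. By Lemma 3 it also holds in the Sobolev classes of Section 5.3.

### 5.2 The stochastic error

Put $\zeta=g(X)\{Y-\theta(X)\}$ and
$$Z_n=\frac1m\sum_{j=1}^m\{\theta(X_j^1)-\mu\}+\frac1n\sum_{i=1}^n\Big\{W_i\zeta_i+\int_0^\tau\frac{E[\zeta1\{T\ge t\}]}{y(t)}\,dM_i(t)\Big\}.$$
Both averages have i.i.d., centred, square-integrable terms. Hence $\sqrt nZ_n$ has a Gaussian limit in $\mathcal H$ when $n/m$ converges.

**Theorem 1** (Expansion of the stochastic error). *Let Assumption 4 hold and let $\varepsilon=\varepsilon_n\to0$. Suppose that $\bar N=1\vee\operatorname{ess\,sup}_{F_0}N_\varepsilon$ satisfies $\bar N\log n=o(n)$. Then*
$$\hat\mu-\mu_\varepsilon=Z_n-B_n+o_p\big(n^{-1/2}+\bar N/n\big).$$

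*Proof.* **Linear terms.** We have $g_\varepsilon\to g$ in $L_2$ and $\theta_\varepsilon\to\theta$ in $L_\infty$. By Chebyshev's inequality, the first two terms of (4) equal
$$\frac1m\sum_j\{\theta(X_j^1)-\mu\}+\frac1n\sum_iW_i\zeta_i+o_p(n^{-1/2}).$$

**Removing the random inverse.** Let $\varphi_i=A^{-1/2}k_{X_i}$, so that $\|\varphi_i\|^2=N_\varepsilon(X_i)$. Define
$$w_i=W_i\varphi_i\otimes\{Y_i-\theta_\varepsilon(X_i)\},\qquad z_i=W_ig_\varepsilon(X_i)\varphi_i,$$
and let $\bar w_i,\bar z_i$ be their centred versions. Then
$$A^{-1/2}U=\frac1n\sum_i\bar w_i,\qquad A^{-1/2}V=A^{-1/2}(\hat\mu_1-\mu_1)-\frac1n\sum_i\bar z_i .$$
Both have mean squared norm $O(\bar N/n)$.

We use the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). If $\xi_i$ are i.i.d. centred self-adjoint operators with $\|\xi_i\|\le b$ and $E\xi_i^2\preceq\Sigma$, then
$$\Big\|\frac1n\sum_i\xi_i\Big\|=O_p\big(\sqrt{\|\Sigma\|\beta/n}+b\beta/n\big),\qquad\beta=\log(e\operatorname{tr}\Sigma/\|\Sigma\|).$$
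Take $\xi_i=W_i\varphi_i\otimes\varphi_i-\mathcal CA^{-1}$ and $\Sigma=\gamma^{-1}\bar N\mathcal CA^{-1}$. Then $b\lesssim\bar N$ and $\beta\lesssim\log n$, so $\|A^{-1/2}\tilde AA^{-1/2}-\mathrm{Id}\|=o_p(1)$. Consequently
$$\langle V,\tilde A^{-1}U\rangle=\langle V,A^{-1}U\rangle+o_p(\bar N/n),\qquad\|\tilde A^{-1/2}U\|+\|\tilde A^{-1/2}V\|=o_p(1).\tag{6}$$

**The quadratic term.** For fixed $f\in\mathcal G$,
$$E\|\langle f,\bar w_1\rangle\|^2\lesssim\langle f,\mathcal CA^{-1}f\rangle\le\|f\|^2 .$$
Expand $\langle V,A^{-1}U\rangle$. The part involving $\hat\mu_1-\mu_1$ and the degenerate sum $n^{-2}\sum_{i\ne j}\langle\bar z_i,\bar w_j\rangle$ both have second moment $O(\bar N/n^2)=o(1/n)$.

For the diagonal, note that $\|Ez_1\|\le\|g\|_{L_2}$ and $\|Ew_1\|^2\le\varepsilon\|\theta_\varepsilon\|^2_{\mathcal F}\le1$. Dropping the centring therefore costs $O_p(\sqrt{\bar N}/n)$. What remains is
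$$-\frac1{n^2}\sum_i\langle z_i,w_i\rangle=-\frac1{n^2}\sum_iW_i^2N_\varepsilon(X_i)\,g_\varepsilon(X_i)\{Y_i-\theta_\varepsilon(X_i)\}.$$
Its variance is $O(\bar N^2/n^3)$. Replacing $(g_\varepsilon,\theta_\varepsilon)$ by $(g,\theta)$ changes its mean by $o(\bar N/n)$. Since $E[W^2\mid T,X]=1/G(T)$, the resulting mean is $-B_n$.

**The Kaplan–Meier weights.** Lemma 1(a,b) and (6) give
$$\frac1n\sum_{i\in I}\{n\tilde a_i-W_ig(X_i)\}^2=o_p(1),\qquad\frac1n\sum_{i\in I}\|\hat e_i-Y_i+\theta(X_i)\|^2=o_p(1).$$
The proof of Lemma 1(a) shows that $\hat\mu-\tilde\mu=\sum_{i\in I}\tilde a_i\,(G/\hat G-1)(T_i)\,\hat e_i$. By Cauchy–Schwarz and (1), this equals
$$\frac1n\sum_{i\in I}W_i\zeta_i\,(G/\hat G-1)(T_i)+o_p(n^{-1/2}).\tag{7}$$

The process $\sqrt n(G/\hat G-1)$ is asymptotically equicontinuous. With high probability it is therefore within an arbitrarily small uniform distance of a step function on a fixed grid, with $O_p(1)$ heights. The law of large numbers on each step lets us replace the average in (7) by an expectation with $\hat G$ held fixed. Inserting (2) produces the martingale term of $Z_n$. ∎

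Since $N_\varepsilon\le1/\varepsilon$, we obtain the following at once.

**Corollary 1.** *Under Assumption 4, if $\varepsilon\to0$ and $\sqrt n\,\varepsilon\to\infty$, then $\hat\mu-\mu_\varepsilon=Z_n+o_p(n^{-1/2})$.*

For such large $\varepsilon$ the approximation error may dominate. We now determine the best compromise.

### 5.3 Consistency and exact convergence rate

Let the covariates lie in $[0,1]^d$, and let $\mathcal G$ equal the Sobolev space $H^\nu([0,1]^d)$, $\nu>d/2$, with an equivalent norm. Matérn kernels have this property. Let $l$ be strictly positive definite.

Fix $0\le r\le\nu$, $\ d/2<s\le\nu$, $\ R\ge4$ and $0<\gamma<1$. Let $\mathcal P$ consist of the models of Section 2 in which $F_0$ has a density with values in $[1/R,R]$ and
$$g\le R,\qquad\|g\|_{H^r}\le R,\qquad\|\theta\|_{H^s\otimes\mathcal H}\le R,\qquad P(T=\tau)\ge1/R .$$
The probability of censoring is at most $1-\gamma$, which may be as small as we like. Define
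$$\mathcal R_n(\varepsilon)=\sup_{\mathcal P}E\|\hat\mu-\mu\|_{\mathcal H},\qquad N=\varepsilon^{-d/(2\nu)} .$$
Constants below may depend on the kernels, on the parameters of $\mathcal P$ and on $\sup n/m$. They never depend on $n$ or $\varepsilon$.

**Theorem 2** (Exact risk). *The following hold for all large $n$ and all $0<\varepsilon\le1$.*

*(i) If $N\le n$, then*
$$\mathcal R_n(\varepsilon)\asymp n^{-1/2}+N^{-(r+s)/d}+\frac Nn .$$

*(ii) If $N>n$, and either $d\ge3$ or $\nu<d$, then $\mathcal R_n(\varepsilon)\gtrsim1$.*

*(iii) One fixed model in $\mathcal P$, with $F_0=F_1$ and $X,T,C$ mutually independent, has risk at least $c\min(1,N/n)-c'n^{-1/2}$ in both cases, where $c>0$.*

*Proof.* Let $h$ be the power of 2 in $[\varepsilon^{1/(2\nu)},2\varepsilon^{1/(2\nu)})$, so that $h^{-d}\asymp N$. Let $q$ run over the grid cubes of side $h$. Put $\Xi=\langle\hat\mu_1,\tilde A^{-1}\hat\mu_1\rangle=\langle\tilde g,\tilde A\tilde g\rangle$, and note that
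$$\gamma n|\tilde a|^2\le\frac1n\sum_iW_i\,\tilde g(X_i)^2\le\Xi.\tag{8}$$
We need three lemmas, all proved in the Appendix.

**Lemma 2.** *Uniformly over $\mathcal P$, we have $N_\varepsilon(x)\asymp N$ for all $x$, and $\sum_q\sup_qf^2\lesssim N\langle f,Af\rangle$ for all $f\in\mathcal G$. If $N\le n$, the following also hold.*

*(a) $E\kappa^2\lesssim(N/n)^2$ and $E\Xi^2\lesssim1$.*

*(b) Let $\Lambda$ be the centred sample mean of $k_X\otimes\xi$ in either arm, where $\xi$ is a scalar or $\mathcal H$-valued function of one observation. If $\|\xi\|\le\sigma_q$ on $\{X\in q\}$ for constants $\sigma_q$, then $E\|\tilde A^{-1/2}\Lambda\|^2\lesssim n^{-1}\sum_q\sigma_q^2$.*

**Lemma 3.** *We have $\sup_{\mathcal P}\|\mu_\varepsilon-\mu\|\asymp h^{r+s}$ and $\sup_{\mathcal P}\|\theta_\varepsilon-\theta\|_\infty\lesssim h^{s-d/2}$.*

**Lemma 4.** *Let $F_0$ be uniform, and let $d\ge3$ or $\nu<d$. There are $f_1,\dots,f_n\in\mathcal G$, depending only on $X_1,\dots,X_n$, with $f_i(X_j)=1\{i=j\}$ and $E\|f_i\|^2_{\mathcal G}\lesssim n^{2\nu/d-1}$.*

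**Step 1: the upper bound.** Let $N\le n$. By Lemma 3, $\theta_\varepsilon$ is uniformly bounded. The first two terms of (4) therefore have expected norm $O(n^{-1/2})$.

Apply Lemma 2(b) to $U$ and to $\hat\mu_1-\mu_1$ with $\sigma_q\lesssim1$. Apply it to the control part of $V$ with $\sigma_q=\gamma^{-1}\sup_q|g_\varepsilon|$, for which $\sum_q\sigma_q^2\lesssim N\|g\|^2_{L_2}$. By Cauchy–Schwarz, the last term of (4) has expected norm $O(N/n)$.

By Lemma 1(a) and Hölder's inequality,
$$E\|\hat\mu-\tilde\mu\|\le(E\delta_n^4)^{1/4}(E|\tilde a|^4)^{1/4}(E|\hat e|^2)^{1/2}\lesssim n^{-1/2},\tag{9}$$
where we used (1), (8) and Lemma 2(a). Hence
$$\sup_{\mathcal P}E\|\hat\mu-\mu_\varepsilon\|\lesssim n^{-1/2}+N/n.\tag{10}$$
With Lemma 3, this proves the upper bound in (i).

**Step 2: a model without confounding.** Let $F_0=F_1$ be uniform, let $X,T,C$ be independent, and let $G(t)=\gamma^{t/\tau}$. Let $T$ take the values $0<t_0<\dots<t_p=\tau$ with positive probabilities, with $P(T=\tau)=1/2$. This model lies in $\mathcal P$ for every $p\ge1$. We choose $p$ in Step 4, and all constants up to that point are independent of it.

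Put $\rho=\min(1,\varepsilon n^{2\nu/d})$, which equals 1 exactly when $N\le n$. The operator $\tilde A$ at parameter $\varepsilon$ dominates $\rho$ times the same operator at parameter $\varepsilon/\rho$. Lemma 2(a) applies at the latter parameter, so
$$(E\Xi^2)^{1/2}\lesssim1/\rho.\tag{11}$$

We check that (9) persists for this model in case (ii). With $\bar y=E[Y\mid\Delta=1]$, the function
$$F=1\otimes\bar y+\sum_i\Delta_i\,f_i\otimes(Y_i-\bar y)$$
interpolates the uncensored data. The vectors $\Delta_i(Y_i-\bar y)$ are i.i.d., centred and independent of the covariates. Lemma 4 thus gives $E\|F\|^2_{\mathcal F}\lesssim n^{2\nu/d}$. Since $\hat\theta$ is a minimizer and $\hat W_i\ge1$ on $I$,
$$E|\hat e|^2\le n\varepsilon E\|F\|^2_{\mathcal F}\lesssim n\rho .$$
By (8) and (11), $(E|\tilde a|^4)^{1/4}\lesssim(n\rho)^{-1/2}$. The factors $\rho$ cancel, and (9) follows.

It remains to bound the bias of $\tilde\mu$ from below. In this model $(\chi,\kappa)$ is independent of $(T_1,\Delta_1)$. With $u_j=G(t_j)$, identity (5) becomes
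$$E\tilde\mu-\mu=\sum_{j=0}^pP(T=t_j)\{\Phi(u_j)-1\}\,l(\cdot,t_j),\qquad\Phi(u)=E\frac{\chi u}{u+\kappa}.\tag{12}$$

We will also need $\kappa$ to be large enough. Observe that
$$1/\kappa=n\inf\{\langle f,\tilde A_-f\rangle:f(X_1)=1\}.$$
Since $E[\tilde A_-\mid X_1]\preceq A$, we get $E[1/\kappa\mid X_1]\le n/N_\varepsilon(X_1)$. In case (ii), the choice $f=f_1$ gives $1/\kappa\le n\varepsilon\|f_1\|^2_{\mathcal G}$. Thus
$$E[1/\kappa]\lesssim n/N,\qquad\text{and in case (ii)}\quad E[1/\kappa]\lesssim\rho.\tag{13}$$

The variable $\chi$ can be negative, so (12) could in principle vanish by cancellation. The next two steps exclude this.

**Step 3: the range $1/c_1\le N\le c_1n$.** Here $c_1\in(0,1)$ is a small constant to be chosen. By independence, $EW_1=1$ and Lemma 1(c),
$$\frac{\Phi(u_0)-\Phi(u_1)}{u_0-u_1}=E\frac{W_1\chi\kappa}{(u_0+\kappa)(u_1+\kappa)}=E[W_1\tilde g(X_1)\,\pi],$$
where
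$$\pi=\frac{\kappa(1+W_1\kappa)}{(u_0+\kappa)(u_1+\kappa)},\qquad\frac{\kappa}{(1+\kappa)^2}\le\pi\le\frac\kappa{\gamma^2}.$$
By Markov's inequality, (13) and Lemma 2(a), $\kappa$ lies between two fixed positive multiples of $N/n$ with probability at least $1/2$. Hence $E[W_1\pi]\gtrsim N/n$. Lemma 2(a) also gives $E[W_1\pi^2]\lesssim(N/n)^2$.

Since $F_0=F_1$,
$$\tilde A(\tilde g-1)=(\hat\mu_1-\mu_1)-\Big(\frac1n\sum_iW_ik_{X_i}-\mu_1\Big)-\varepsilon1 .$$
Exchangeability and Lemma 2(b) now give
$$E[W_1\{\tilde g(X_1)-1\}^2]\le E\langle\tilde g-1,\tilde A(\tilde g-1)\rangle\lesssim N/n+\varepsilon\le2c_1 .$$
By Cauchy–Schwarz, $E[W_1\tilde g(X_1)\pi]\ge(c-c'\sqrt{c_1})N/n$. Fixing $c_1$ small enough, we obtain
$$\Phi(u_0)-\Phi(u_1)\gtrsim(u_0-u_1)N/n.\tag{14}$$

**Step 4: the range $N>c_1n$.** Now $\tilde g$ need not be close to 1. We combine the $p+1$ survival times so as to isolate the event that $\kappa$ is very small. The $u_j$ are distinct, so partial fractions give numbers $\lambda_j$, depending only on $u_0,\dots,u_p$, such that
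$$\prod_{j=0}^p\frac{u_j}{u_j+\kappa}=\sum_{j=0}^p\lambda_j\frac{u_j}{u_j+\kappa}.$$
Setting $\kappa=0$ shows that $\sum_j\lambda_j=1$. Each factor on the left is at most $1/(1+\kappa)$. Hence
$$\Big|\sum_j\lambda_j\Phi(u_j)\Big|^2\le E\frac{\chi^2}{(1+\kappa)^2}\;E\frac1{(1+\kappa)^{2p}} .$$
By independence, Lemma 1(c), (8) and (11),
$$E\frac{\chi^2}{(1+\kappa)^2}=E\frac{W_1\chi^2}{(1+\kappa)^2}\le\gamma^{-2}E[W_1\tilde g(X_1)^2]\lesssim\frac1\rho .$$
By (13), which covers both $c_1n<N\le n$ and case (ii),
$$E\frac1{(1+\kappa)^{2p}}\le E\frac1{2p\kappa}\lesssim\frac\rho p .$$
The product is $O(1/p)$, uniformly in $n$ and $\varepsilon$. Fix $p$ so that it is at most $1/4$. Then
$$\max_j|\Phi(u_j)-1|\ge\frac1{2\sum_j|\lambda_j|}.\tag{15}$$

**Step 5: conclusion.** The vectors $l(\cdot,t_j)$ are linearly independent. So (12), (14) and (15) give $\|E\tilde\mu-\mu\|\gtrsim\min(1,N/n)$ for $N\ge1/c_1$. Jensen's inequality and (9) then prove (iii), which is trivial for $N<1/c_1$.

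Next, take two uncensored models with uniform, irrelevant covariates and $T\in\{\tau/2,\tau\}$, in which $P(T=\tau)$ equals $1/2$ and $1/2+n^{-1/2}/4$. Their embeddings are at distance of order $n^{-1/2}$, and the Kullback–Leibler divergence between the samples is bounded. Le Cam's two-point bound gives worst-case risk $\gtrsim n^{-1/2}$ for every estimator.

Together with (iii), this yields $\mathcal R_n(\varepsilon)\gtrsim n^{-1/2}+\min(1,N/n)$, which contains (ii). Finally, for $N\le n$, Lemma 3 and (10) give
$$h^{r+s}\lesssim\mathcal R_n(\varepsilon)+n^{-1/2}+N/n\lesssim\mathcal R_n(\varepsilon).$$
This completes (i). ∎

**Corollary 2** (Best tuning). *Suppose that $d\ge3$, or $\nu<d$, or $\nu=s$. Then*
$$\inf_{0<\varepsilon\le1}\mathcal R_n(\varepsilon)\asymp n^{-\min\{1/2,\;(r+s)/(r+s+d)\}} .$$
*In the first two cases, $\mathcal R_n(\varepsilon_n)\to0$ if and only if $\varepsilon_n\to0$ and $n\varepsilon_n^{d/(2\nu)}\to\infty$.*

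*Proof.* The choice $N=n^{d/(r+s+d)}$ balances the last two terms in (i), and (ii) excludes $N>n$. If $\nu=s\ge d$, the claimed rate is $n^{-1/2}$, and its lower bound was proved for all estimators in Step 5. ∎

### 5.4 Moving the weights to the response

The next result shows that the slow rate is avoidable. It adapts known tools: the response transformation of Koul et al. (1981), kernel balancing (Hirshberg et al., 2019; Kallus, 2020) and augmentation (Hirshberg and Wager, 2021).

Let $b\in\mathbb R^n$ minimize
$$\mathcal J(b)=\Big\|\sum_{i=1}^nb_ik_{X_i}-\hat\mu_1\Big\|^2+|b|^2 .$$
These are the unweighted ridge coefficients at $\varepsilon=1/n$, computed from all controls, censored or not. Let $\theta^\circ$ be GM's fit $\hat\theta$ at ridge parameter $n^{-1/4}$. Define
$$\check\mu=\sum_ib_i\hat W_iY_i,\qquad\check\mu^+=\langle\hat\mu_1,\theta^\circ\rangle+\sum_ib_i\hat W_i\{Y_i-\theta^\circ(X_i)\}.$$

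**Theorem 3.** *For any kernels satisfying Assumption 1, suppose that $\theta\in\mathcal F$. Then $E\|\check\mu-\mu\|\lesssim n^{-1/2}$, with a constant depending only on upper bounds for $\|\theta\|_{\mathcal F}$, $\|g\|_{L_2}$, $1/\gamma$, $1/P(T=\tau)$ and $n/m$. Moreover,*
$$\check\mu^+-\mu=Z_n+o_p(n^{-1/2}).$$

*Proof.* See Appendix. ∎

Taking $\nu=s$ shows that the minimax rate over $\mathcal P$ is $n^{-1/2}$ for every $s>d/2$. Without censoring, $\check\mu$ is GM's estimator at $\varepsilon=1/n$. So for $r=0$ their estimator attains the parametric rate for every $s>d/2$ with complete data, but only for $s\ge d$ once any censoring is allowed.

## 6 Application to a placebo trial

Suppose both arms have the same law, with $X$ uniform on $[0,1]^d$ and independent of $(T,C)$. Take a Sobolev kernel with $\nu<d$ and the usual choice $\varepsilon=1/n$. Fix $t<\tau$ such that $c_t=\operatorname{Cov}(1/G(T),1\{T>t\})>0$.

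The counterfactual survival estimate $\hat S_{\langle0|1\rangle}(t)=\sum_i\hat a_i1\{T_i>t\}$ is $\hat\mu$ for the rank-one kernel $l(t',t'')=1\{t'>t\}1\{t''>t\}$. Here $g$ and $\theta$ are constant, so the approximation error (3) is $O(1/n)$. The Kaplan–Meier curve $\hat S_1$ of the treated arm has error $O_p(n^{-1/2})$. By Theorem 1 and Lemma 2, the estimated effect on the treated is
$$\hat S_1(t)-\hat S_{\langle0|1\rangle}(t)=c_t\,\frac{\operatorname{tr}(\mathcal CA^{-1})}n\,\{1+o_p(1)\},\qquad\frac{\operatorname{tr}(\mathcal CA^{-1})}n\asymp n^{d/(2\nu)-1}\gg n^{-1/2}.$$
The placebo appears beneficial with probability tending to one.

The table gives the rates for $d=9$, the number of covariates in GM's analysis of the SPRINT trial, with $r=0$ and $s=\nu$.

| Covariate kernel | $\nu$ | Spurious benefit at $\varepsilon=1/n$ | Best worst-case rate of $\hat\mu$ | Rate of $\check\mu$ |
|---|---|---|---|---|
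| Laplace | 5 | $n^{-1/10}$ | $n^{-5/14}$ | $n^{-1/2}$ |
| Matérn 3/2 | 6 | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| Matérn 5/2 | 7 | $n^{-5/14}$ | $n^{-7/16}$ | $n^{-1/2}$ |

These are asymptotic statements, and we have not reanalysed the SPRINT data.

## 7 Discussion

In a censoring-weighted loss, the ridge parameter controls both the balance between arms and the strength of the censoring correction. Over Sobolev classes, the two demands are compatible at the parametric rate exactly when $r+s\ge d$. Weighting the response separates them, and the augmented estimator does so without changing the Gaussian term $Z_n$.

The Gaussian kernel used in GM's simulations behaves differently at polynomial ridge parameters. On the cube its space embeds in every $H^\nu$. If the covariate density is bounded below, the proof of Lemma 2 gives $\bar N\lesssim\varepsilon^{-\eta}$ for every $\eta>0$. Then $B_n$ is negligible, and the accuracy of the approximation $\mu_\varepsilon$ becomes the limiting factor.

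Our results have three limits. They concern deterministic ridge parameters and bounded true weights. Theorem 2 is specific to Sobolev kernels. It also leaves open the range $N>n$ when $d\le2$ and $\nu\ge d$.

## Appendix: proofs of auxiliary results

### Proof of Lemma 1

(a) Put $\lambda=n\varepsilon$ and $D=\operatorname{diag}(G(T_i))_{i\in I}$. The normal equations give
$$\hat D^{-1}\hat e=\lambda(K+\lambda\hat D)^{-1}Y,\qquad D^{-1}\tilde e=\lambda(K+\lambda D)^{-1}Y .$$
By the resolvent identity, $\hat a-\tilde a=\lambda(K+\lambda\hat D)^{-1}(D-\hat D)\tilde a$. Therefore
$$\hat\mu-\tilde\mu=\sum_{i\in I}\tilde a_i\,(G/\hat G-1)(T_i)\,\hat e_i ,$$
which gives the first bound. Likewise,
$$\hat e-\tilde e=\{\lambda D(K+\lambda D)^{-1}-\mathrm{Id}\}(D\hat D^{-1}-\mathrm{Id})\,\hat e .$$
Since $\|\lambda(K+\lambda D)^{-1}\|\le1/\gamma$, the second bound follows. Comparing $\hat\theta$ with $F=0$ gives $|\hat e|^2\le\sum_i\hat W_i\le n(1+\delta_n)/\gamma$.

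(b) The first two identities are the normal equations. They give $\tilde\mu=\langle\hat\mu_1,\theta_\varepsilon\rangle+\langle\tilde g,U\rangle$, and substituting $\tilde g=g_\varepsilon+\tilde A^{-1}V$ gives (4).

(c) The first identity is the Sherman–Morrison formula. It implies $n\tilde a_1=\Delta_1\chi/\{G(T_1)+\kappa\}$. Given $T_1$, $X_1$ and all other observations, $\Delta_1$ has mean $G(T_1)$. Exchangeability gives (5). ∎

### Proof of Lemma 2

For a cube $Q$ of side $\ell$, let $|f|_{\nu,Q}$ be the top-order Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint cubes. Define the scale-invariant Hilbert norm
$$\|f\|_Q^2=\ell^{-d}\int_Qf^2+\ell^{2\nu-d}|f|^2_{\nu,Q}.$$
On the unit cube it is equivalent to the $H^\nu$ norm, so $\sup_Q|f|\lesssim\|f\|_Q$ for every $Q$.

Superadditivity gives $\sum_qh^d\|f\|_q^2\lesssim\langle f,Af\rangle$. This proves the bound on $\sum_q\sup_qf^2$, and hence $N_\varepsilon(x)\lesssim N$. A smooth bump of height 1 and width $h$ centred at $x$ has $\langle f,Af\rangle\lesssim h^d$, so $N_\varepsilon(x)\gtrsim N$.

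**A sampling inequality.** Assume $N\le n$, so that $nh^d\ge1$. Split $Q$ into $J^d$ congruent subcubes and choose a point $x_e$ in each. The space $H^\nu$ embeds in a Hölder space. Hence, for a large fixed $J$,
$$\ell^{-d}\int_Qf^2\le2J^{-d}\sum_ef(x_e)^2+\tfrac12\|f\|^2_Q .$$

Call $Q$ *good* if each subcube contains at least $\gamma n\ell^d/(4RJ^d)$ points $X_i$ with $i\ge2$ and $\Delta_i=1$. This threshold is at most half the expected count. By Chernoff's bound, $Q$ fails to be good with probability at most $J^de^{-cn\ell^d}$.

In a good cube, let $x_e$ minimize $f^2$ among those points. Since $W_i\ge\Delta_i$, we get
$$\ell^d\|f\|_Q^2\lesssim\frac1n\sum_{i\ge2,\;X_i\in Q}W_if(X_i)^2+\ell^{2\nu}|f|^2_{\nu,Q}.\tag{16}$$

Start from the unit cube. Split a cube into its $2^d$ dyadic children whenever its side exceeds $h$ and all its children are good. If the final cube containing $q$ has side $\ell$, put $\omega_q=(\ell/h)^{2\nu}$. The event $\ell=2^jh>h$ requires one particular ancestor of $q$ to have a bad child. Its probability is $O(\exp(-c2^{jd}))$, so every moment of $\omega_q$ is bounded uniformly.

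For each final cube, $\sum_{q\subset Q}h^d\|f\|_q^2\le\ell^d\|f\|_Q^2$. Multiplying (16) by $(h/\ell)^{2\nu}\le1$ and summing over the final cubes gives
$$\sum_qh^d\omega_q^{-1}\|f\|^2_q\lesssim\langle f,\tilde A_-f\rangle\qquad\text{for all }f\in\mathcal G.\tag{17}$$
If no split occurs, (17) follows directly from $h^{2\nu}\|f\|^2_{[0,1]^d}\lesssim\varepsilon\|f\|^2_{\mathcal G}$.

**The dual form.** Let $\Lambda=\sum_q\Lambda_q$, where the functional $\Lambda_q$ depends only on $f|_q$ and has dual norm $\|\Lambda_q\|_*$ with respect to $\|\cdot\|_q$. Cauchy–Schwarz and (17) give
$$\|\tilde A^{-1/2}\Lambda\|^2\le\|\tilde A_-^{-1/2}\Lambda\|^2\lesssim h^{-d}\sum_q\omega_q\|\Lambda_q\|_*^2.\tag{18}$$
Summing over an orthonormal basis extends (18) to $\mathcal H$-valued functionals, with Hilbert–Schmidt norms. Point evaluations in $q$ have bounded dual norm.

Take $\Lambda=k_{X_1}$. The $\omega_q$ are independent of $X_1$, so $E\kappa^2\lesssim(N/n)^2$.

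Take $\Lambda=\hat\mu_1$. Then $\|\Lambda_q\|_*\lesssim\hat F_1(q)$, the empirical mass of $q$ in the treated arm. Since $F_1(q)\lesssim h^d$ and $mh^d\gtrsim1$, we have $E\hat F_1(q)^8\lesssim h^{8d}$. Minkowski's and Hölder's inequalities give $E\Xi^2\lesssim1$.

In (b), each $\Lambda_q$ is a centred i.i.d. mean in a Hilbert space. Hence
$$E\|\Lambda_q\|_*^4\lesssim\sigma_q^4\,(h^{2d}n^{-2}+h^dn^{-3})\lesssim\sigma_q^4\,(h^d/n)^2 .$$
Cauchy–Schwarz, applied to each term of (18), proves (b). ∎

### Proof of Lemma 3

Extend $f$ to $\mathbb R^d$ and truncate its Fourier transform at frequency $1/h$. This gives $\mathcal K_\varepsilon(f)\lesssim h^a\|f\|_{H^a}$ for $0\le a\le\nu$. By (3), $\|\mu_\varepsilon-\mu\|\lesssim h^{r+s}$.

The same estimate gives $\|A^{1/2}(\theta_\varepsilon-\theta_{\varepsilon/2})\|\lesssim h^s$. Since $N_\varepsilon\lesssim h^{-d}$, we get $\|\theta_\varepsilon-\theta_{\varepsilon/2}\|_\infty\lesssim h^{s-d/2}$. Summing over the parameters $2^{-j}\varepsilon$ proves the uniform bound.

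For the lower bound, let $F_0$ be uniform, let $T\in\{\tau/2,\tau\}$ be uncensored, and put $\phi(x)=\cos(2\pi x_1/h)$. For a small fixed $c$, the four models
$$g=1\pm ch^r\phi,\qquad P(T=\tau\mid X=x)=\tfrac12\pm ch^s\phi(x)$$
lie in $\mathcal P$. Sum their errors $\mu-\mu_\varepsilon$, each multiplied by the product of its two signs. By bilinearity the result is
$$4c^2h^{r+s}\,\mathcal K_\varepsilon(\phi)^2\,\{l(\cdot,\tau)-l(\cdot,\tau/2)\}.$$
Rescaling each grid cube gives
$$\mathcal K_\varepsilon(\phi)^2\gtrsim\inf_f\Big\{\int_{[0,1]^d}(\cos2\pi x_1-f)^2+|f|^2_{\nu,[0,1]^d}\Big\}.$$
This infimum is positive. Otherwise a minimizing sequence would be Cauchy in $H^\nu$, and its limit $\cos2\pi x_1$ would have zero seminorm. So one of the four errors is $\gtrsim h^{r+s}$. ∎

### Proof of Lemma 4

By symmetry take $i=1$. Given $X_1$, the points $y_j=n^{1/d}(X_j-X_1)$, $j\ge2$, are independent with density at most $1/n$. It suffices to find $\Psi$ with $\Psi(0)=1$, $\Psi(y_j)=0$ and $E\|\Psi\|^2_{H^\nu(\mathbb R^d)}\lesssim1$. We then set $f_1(x)=\Psi(n^{1/d}(x-X_1))$. Let $\psi$ be smooth, supported in the open unit ball, with $\psi(0)=1$.

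If $\nu<d$, take $\Psi=\psi(\cdot/\varrho)$ with $\varrho=1\wedge\min_j|y_j|$. Then $\|\Psi\|^2_{H^\nu}\lesssim\varrho^{d-2\nu}$ and $P(\varrho<t)\lesssim t^d$. The mean is bounded because $2\nu-d<d$.

If $d\ge3$, take
$$\Psi(y)=\psi(y)\prod_{j:\,|y_j|<1}\Big(1-\frac{y\cdot y_j}{|y_j|^2}\Big).$$
In a submultiplicative norm on $C^{\lceil\nu\rceil}$ of the unit ball, the $j$th factor has norm at most $c/|y_j|$. By conditional independence,
$$E\|\Psi\|^2_{H^\nu}\lesssim\Big(1+\frac{c^2}n\int_{|y|<1}|y|^{-2}\,dy\Big)^n\lesssim1 .\qquad∎$$

### Proof of Theorem 3

Comparing $b$ with $(g(X_i)/n)_i$ gives $E\mathcal J(b)\le2\|g\|^2_{L_2}/n+1/m$. Write
$$\check\mu-\mu=\langle\hat\mu_1-\mu_1,\theta\rangle+\Big\langle\sum_ib_ik_{X_i}-\hat\mu_1,\theta\Big\rangle+\sum_ib_i\{W_iY_i-\theta(X_i)\}+\sum_ib_i(\hat W_i-W_i)Y_i .$$
The first term is a bounded centred average. The second has norm at most $\mathcal J(b)^{1/2}\|\theta\|_{\mathcal F}$. Given all covariates, the third is centred with variance $O(|b|^2)$. The fourth has norm at most $\gamma^{-1}\delta_n\sqrt n\,|b|$. By (1), each has expected norm $O(n^{-1/2})$.

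For the second claim, take the version of $\theta$ with least norm. Then
$$\check\mu^+-\mu=\langle\hat\mu_1-\mu_1,\theta\rangle+\sum_ib_i\hat W_i\{Y_i-\theta(X_i)\}+\Big\langle\hat\mu_1-\sum_ib_i\hat W_ik_{X_i},\;\theta^\circ-\theta\Big\rangle .$$
In the last term the first factor is $O_p(n^{-1/2})$, by the preceding bounds with $k_{X_i}$ in place of $Y_i$. For the second factor, the normal equations and (1) give
$$\|\theta^\circ-\theta\|_{\mathcal F}\le n^{1/4}O_p(n^{-1/2})+\|\theta_{n^{-1/4}}-\theta\|_{\mathcal F}=o_p(1).$$

We next show that
$$\frac1n\sum_i\{nb_i-g(X_i)\}^2=o_p(1).\tag{19}$$
Take $\varepsilon=1/n$, let $\mathcal C_n=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$, and define $V$ with all weights equal to 1. For fixed $\eta>0$, with probability tending to one,
$$\frac1n\sum_i\{nb_i-g_\varepsilon(X_i)\}^2\le\langle V,(\mathcal C_n+\varepsilon)^{-1}V\rangle\le n\eta\langle V,(\mathcal C_n+\eta)^{-1}V\rangle\le2n\eta\langle V,(\mathcal C+\eta)^{-1}V\rangle .$$
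The mean of the right side is at most $2E[\{g_\varepsilon(X)^2+(n/m)g(X)\}\,\eta N_\eta(X)]$. Now $\eta N_\eta\le1$, and its mean $\operatorname{tr}\{\eta\,\mathcal C(\mathcal C+\eta)^{-1}\}$ tends to 0 with $\eta$. Since $g_\varepsilon\to g$ in $L_2$, letting $n\to\infty$ and then $\eta\to0$ proves (19).

By (19) and Chebyshev's inequality given the covariates,
$$\sum_ib_iW_i\{Y_i-\theta(X_i)\}=\frac1n\sum_iW_i\zeta_i+o_p(n^{-1/2}).$$
By (19) and Cauchy–Schwarz, the contribution of $\hat W_i-W_i$ equals (7). The proof of Theorem 1 identified (7) with the martingale term of $Z_n$. ∎
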